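# The fourth-order barrier in forward path integration and the statistical cost of crossing it

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order path integrals are usually built from free-particle steps and modified potentials, and can be sampled by re-weighting a simpler ring polymer. We determine how far this approach can be taken for a smooth, non-constant periodic potential, allowing arbitrary real, uniformly bounded potentials on the beads. If their second derivatives are equicontinuous as the time step tends to zero, the short-time propagator is at most of fourth order. If the second derivatives need only be bounded, every order can be reached with equal, positive time steps. We then find the cost of re-weighting from a Trotter-like reference, for $f$ independent copies of the system and a large number $P$ of beads. The best possible scaling of the variance of the logarithm of the weight is $fP^{-4}$ at orders three and four, and $fP^{-3}$ at every higher order.

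## 1. Introduction

A path integral turns a quantum thermal average into a classical one, provided that every factor in its discretization is positive. The standard way to ensure this is to alternate forward free-particle steps with real potentials. For $H=-\Delta+V$ one approximates $e^{-\tau H}$ by

$$
S_\tau=e^{-\tau W_0}\,e^{\tau(t_1-t_0)\Delta}\,e^{-\tau W_1}\cdots e^{\tau(t_s-t_{s-1})\Delta}\,e^{-\tau W_s},
\qquad 0=t_0<\dots<t_s=1. \tag{1}
$$

With $\tau=\beta/n$, the trace of $S_\tau^n$ is the partition function of a ring polymer of $P=ns$ beads joined by harmonic springs.

When each $W_j$ is a fixed multiple of $V$, the order of (1) cannot exceed two [1,2]. Suzuki and Chin reached order four by adding the squared force [3,4]. Molecular dynamics with this term involves the Hessian of $V$, which can be avoided by leaving the term out of the dynamics and restoring it as a statistical weight [5]. Ceriotti, Brain, Riordan and Manolopoulos [6] analysed the cost of doing so. From a harmonic model, supported by simulations of water, they found that the logarithm of the weight has a variance proportional to $fP^{-4}$ in a system of size $f$, and that the statistical error grows exponentially with this variance. It is natural to ask whether a different factorization, perhaps of higher order, would weaken this curse of system size.

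The known obstructions to higher order are algebraic. Chin [7] and Auzinger, Hofstätter and Koch [8] showed that forward schemes built from the potential and the squared force stop at order four. Beauchard, Busnot Laurent and Marbach [9] proved Chin's conjectured hierarchy of such barriers, in which the next commutator to be added depends on the momentum. These theorems concern combinations of specified commutators with fixed coefficients. The known routes past order four leave the class (1): they use complex coefficients [9,10], signed sums of products [11], or velocity-dependent actions [12]. Predescu's proposal for arbitrary order [13] changes the law of the free path.

Here we keep the form (1) and let the $W_j$ be arbitrary bounded functions. Section 2 shows that, for smooth non-constant periodic $V$, the fourth-order barrier holds whenever the $W_j$ stay in a compact subset of $C^2$, and that it disappears if they need only be bounded in $C^2$. Section 3 applies these results to re-weighting for independent copies of a system. The exponent found in [6] turns out to be optimal, and every order beyond four has a strictly worse one. Formal statements and proofs are given in the appendices.

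## 2. The order of a forward factorization

We work on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure, in units where $\hbar^2/2m=1$. The potential $V$ is real and smooth.

A *forward factorization* is a product (1) with fixed nodes $t_j$ and real continuous potentials $W_j$. These may depend on $V$ and $\tau$ in any way, but are bounded uniformly for $0<\tau\le1$. The factorization has *order $N$* if

$$
\|S_\tau\psi-e^{-\tau H}\psi\|_{L^1}=O(\tau^{N+1})\quad\text{for every smooth }\psi .
$$

We call it *regular* if the $W_j$ stay in a compact subset of $C^2(\mathbb T^d)$. This includes all polynomials in $\tau$ and the derivatives of $V$. For example, the Suzuki–Chin (SC) factorization, which has order four [3,4], has nodes $0,\frac12,1$ and

$$
W_0=W_2=\tfrac16V,\qquad W_1=\tfrac23V+\tfrac1{36}\tau^2|\nabla V|^2. \tag{2}
$$

Appendix A shows that no regular factorization has order five for any non-constant $V$, even if it is tailored to that potential.

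Appendix B shows that compactness cannot be weakened to boundedness. The construction starts from Boole's quadrature rule with a force correction. At the nodes $0,\frac14,\frac12,\frac34,1$ we place

$$
\tfrac7{90}V,\quad \tfrac{32}{90}V,\quad \tfrac{12}{90}V+\tfrac{13}{1620}\tau^2|\nabla V|^2,\quad \tfrac{32}{90}V,\quad \tfrac7{90}V. \tag{3}
$$

Between the first two nodes we insert beads that carry *corrugations*: potentials of amplitude $O(\tau)$ and wavelength of order $\sqrt\tau$. Their second derivatives are bounded. For each $N$, a fixed number of such beads suffices to give order $N$.

A rough argument explains the scales. The error that regular potentials cannot remove is a correction to the particle's mass. In one dimension it multiplies a plane wave of momentum $p$ by about $1-c\tau^5p^2\int V''^2$, with $c>0$. Now place the factor $e^{\delta\cos Kx}$ on two beads separated by a time $\epsilon$. To second order in $\delta$, this multiplies the amplitude of the same plane wave by

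$$
1+\tfrac12\delta^2\bigl(1+e^{-\epsilon K^2}\cosh 2\epsilon Kp\bigr).
$$

For $\epsilon K^2=1$ this contains a positive multiple of $\delta^2\epsilon p^2$, which can cancel the error when $\epsilon\sim\tau$ and $\delta\sim\tau^2$. The work in the proof lies in also cancelling the waves scattered by the corrugations, and in continuing to all orders.

The effective mass of a fine lattice is familiar from homogenization [14]. The use of corrugations to evade a rigidity theorem goes back to Nash [15], and the generation of new controls by quadratic interactions of Fourier modes is used in [16].

## 3. Re-weighted path integration

### (a) The difference Hamiltonian

Fix $\beta$ and close $n=\beta/\tau$ copies of (1) into a ring. Adjacent copies share a bead, and we divide its potential equally between them, so that $W_0=W_s$. Suppose that configurations are drawn from a reference ring with the same nodes and with potentials $R_j$, where $R_0=R_s$. The weight is $w=e^{-h}$, with

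$$
h=\tau\sum_{b=0}^{n-1}\sum_{j=0}^{s}(W_j-R_j)\bigl(q_{(b+t_j)\tau}\bigr), \tag{4}
$$

where $q_t$ is the position of the bead at imaginary time $t$. As in [5,6], a *quasi-Trotter* reference has $R_j=\omega_jV$ with constant weights $\omega_j$, so its dynamics needs only the physical forces.

We measure the loss of statistical efficiency by $\mathcal I=\langle w^2\rangle/\langle w\rangle^2$, with averages taken in the reference ensemble. For Gaussian $h$ this is the factor $e^{\sigma^2(h)}$ of [6], but we make no Gaussian assumption.

### (b) The cost of system size

Consider $f$ independent copies of a system with non-constant $V$, all discretized in the same way. Appendix C proves that $\ln\mathcal I$ is comparable to $\sigma^2(h)$. It also determines the best scaling of both for large $P$, over all forward factorizations and quasi-Trotter references.

| Order | Best scaling of $\sigma^2(h)$ and $\ln\mathcal I$ | Beads for bounded $\mathcal I$ | Attained by |
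|---|---|---|---|
| 3 or 4 | $fP^{-4}$ | $P\asymp f^{1/4}$ | SC |
| any $N\ge5$ | $fP^{-3}$ | $P\asymp f^{1/3}$ | the corrugated scheme |

The constants depend on $V$, $\beta$ and the scheme, but not on $f$ or $P$. The lower bound in the second row holds for every regular reference, including SC itself.

The two exponents have different origins. The SC correction contributes $O(P^{-3})$ on each bead, and these contributions add coherently. A corrugation contributes $O(P^{-2})$, but loses its phase within a few beads, so it is the variances that add.

## 4. Conclusions

For smooth periodic potentials, positivity alone places no limit on the order of a ring-polymer factorization. The limit of four comes from the regularity of the bead potentials. Crossing it makes re-weighting from any regular reference asymptotically more expensive. For independent copies of a system, no factorization of order above two, re-weighted from a quasi-Trotter reference, improves on the size dependence found in [6].

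The construction is an existence result. It uses high derivatives of $V$, and we have not estimated the number of beads per step, which depends on $N$ and $d$. Our statements about system size concern independent copies: interacting systems are covered at each fixed size, but without uniform constants. The lower bounds concern the order of the propagator, so they do not apply to schemes that raise only the order of the trace, such as that of Takahashi and Imada [17]. Direct sampling of the high order ensemble [18] avoids re-weighting, and with it the costs in Section 3.

## Appendix A. A lower bound on the roughness of the bead potentials

Let $B_t$ be Brownian motion in $\mathbb R^d$ with covariance $2tI$. By the Feynman–Kac formula,

$$
S_\tau\psi(x)=E\bigl[e^{-X}\psi(x+\sqrt\tau B_1)\bigr],\qquad X=\tau\sum_jW_j(x+\sqrt\tau B_{t_j}).
$$

The same formula gives $e^{-\tau H}\psi$ if $X$ is replaced by $X^*=\tau\int_0^1V(x+\sqrt\tau B_t)\,dt$. A star will always denote this replacement. For a family of functions $D=(D_0,\dots,D_s)$, put

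$$
\mathcal E(D)=\sum_{j=0}^s\sum_{k\in\mathbb Z^d}\min(1,\tau|k|^2)\,|\hat D_j(k)|^2 .
$$

**Theorem 1.** *Suppose that a forward factorization satisfies $\|S_\tau\psi-e^{-\tau H}\psi\|_{L^1}=o(\tau^5)$ for every trigonometric polynomial $\psi$. Then, for every regular family $R$ on the same nodes,*

$$
\liminf_{\tau\to0}\tau^{-2}\mathcal E(W-R)\ \ge\ c_0\,s^{-5}\int|\Delta V|^2,
$$

*where $c_0>0$ is an absolute constant. In particular, if $V$ is not constant, the factorization is not regular.*

The last sentence follows by taking $R=W$. To prove the inequality, let $D=W-R$ and call the lower limit $A$. We may assume that $A<\infty$. Pass to a sequence of $\tau$ along which $\tau^{-2}\mathcal E(D)\to A$ and $R_j\to R_j^0$ in $C^2$.

**Expansion on plane waves.** This step uses only the regularity of $R$ and the bound $\mathcal E(D)=O(\tau^2)$. Fix a coordinate vector $\mathbf e$. For $|p|\le2$ define

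$$
M_p=e^{ip\sqrt\tau\,\mathbf e\cdot B_1+\tau p^2},\qquad E_pZ=E[ZM_p],\qquad \Phi_p(x)=\ln E_pe^{-X}.
$$

We have $E_p1=1$ and $|X|=O(\tau)$, so the principal logarithm is defined for small $\tau$. Also $\partial_p^rM_p=O(\tau^{r/2})$ in every $L^q$ with $q<\infty$.

Write $Y=X-EX=Y^R+Y^D$, according to the splitting $W=R+D$. Take norms with respect to both $x$ and the path. Taylor's theorem gives

$$
\|Y^R-\Lambda\|_4=O(\tau^2),\qquad \Lambda=\tau^{3/2}\sum_j\nabla R_j(x)\cdot B_{t_j}.
$$

The variance of $D_j(x+\sqrt\tau B_t)$, averaged over $x$, is $\sum_k(1-e^{-2\tau t|k|^2})|\hat D_j(k)|^2$. Hence $\|Y^D\|_2=O(\tau^2)$. Since also $|Y^D|=O(\tau)$, we obtain

$$
\|Y-\Lambda\|_2=O(\tau^2),\qquad \|Y\|_4=O(\tau^{3/2}).
$$

Let $\kappa_2,\kappa_3$ be the second and third cumulants of $Y$, formed with $E_p$. Expanding the exponential and the logarithm leaves a remainder $O(EY^4)$. Thus, in $L^1(dx)$,

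$$
\Phi_p=-E_pX+\tfrac12\kappa_2-\tfrac16\kappa_3+O(\tau^6). \tag{A1}
$$

As $\Lambda$ is linear in $B$, its variance under $E_p$ is $E\Lambda^2$, independently of $p$. The difference $\kappa_2-E\Lambda^2$ is the covariance of $Y-\Lambda$ and $Y+\Lambda$ under $E_p$. Hölder's inequality therefore gives, in $L^1(dx)$ and for each $r\ge0$,

$$
\partial_p^r(\kappa_2-E\Lambda^2)=O(\tau^{(7+r)/2}),\qquad \partial_p^r\kappa_3=O(\tau^{(9+r)/2}). \tag{A2}
$$

The same bounds hold for $r$th differences in $p$, and $E\Lambda^2=O(\tau^3)$. Finally, a Gaussian integral gives

$$
\widehat{E_pX}(k)=\tau\sum_j\hat W_j(k)\,e^{-\tau t_j(|k|^2+2p\,\mathbf e\cdot k)}. \tag{A3}
$$

All three formulae also hold for the starred quantities, with an integral in place of the sum over $j$.

**Moment conditions.** For integer $p$, the operator $S_\tau$ multiplies $e^{ip\mathbf e\cdot x}$ by $e^{-\tau p^2+\Phi_p(x)}$. The hypothesis thus gives $\|\Phi_p-\Phi_p^*\|_{L^1}=o(\tau^5)$ for $p=-2,\dots,2$.

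Take an $r$th difference in $p$, where $0\le r\le4$. By (A1) and (A2), the $r$th difference of $E_pX-E_pX^*$ is $o(\tau^{r+1})$. Fix $k\ne0$, choose $\mathbf e$ with $\mathbf e\cdot k\neq0$, and note that $\hat D_j(k)\to0$. Dividing by $\tau^{r+1}$ and using (A3), we find

$$
\int t^r\,d\nu_k=0\quad(0\le r\le4),\qquad \nu_k=\mu_k-\hat V(k)\,dt,\quad \mu_k=\sum_j\hat R^0_j(k)\,\delta_{t_j}, \tag{A4}
$$

where the measures are on $[0,1]$.

**The mass correction.** Now take the second difference at $p=-1,0,1$ and integrate over $x$. The term $E_pX$ drops out, by (A3) with $k=0$, and the term $\kappa_3$ is $O(\tau^{11/2})$. So the second difference of $\int(\kappa_2-\kappa_2^*)\,dx$ is $o(\tau^5)$. By Parseval's identity,

$$
\int\kappa_2\,dx=\tau^2\sum_{k,j,j'}\hat W_j(k)\overline{\hat W_{j'}(k)}\,e^{-2\tau(t_j-t_{j'})p\,\mathbf e\cdot k}\Bigl(e^{-\tau|t_j-t_{j'}||k|^2}-e^{-\tau(t_j+t_{j'})|k|^2}\Bigr).
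$$

Taking the second difference, summing over $\mathbf e$ and dividing by $\tau^5$ gives

$$
\sum_k\Bigl[\sum_{j,j'}\Gamma_k(t_j,t_{j'})\hat W_j(k)\overline{\hat W_{j'}(k)}-|\hat V(k)|^2\iint\Gamma_k(t,u)\,dt\,du\Bigr]\longrightarrow0, \tag{A5}
$$

where

$$
\Gamma_k(t,u)=4\tau^{-3}e^{-\tau|t-u||k|^2}\bigl(1-e^{-2\tau\min(t,u)|k|^2}\bigr)\sum_{\mathbf e}\sinh^2\bigl(\tau(t-u)\,\mathbf e\cdot k\bigr).
$$

For fixed $k$ this kernel tends to $8|k|^4(t-u)^2\min(t,u)$. The inequalities $\sinh^2z\le z^2e^{2|z|}$ and $2|k|\le\frac12|k|^2+2$ show that, with absolute constants,

$$
0\le\Gamma_k\le C(t-u)^2|k|^4e^{-\tau|t-u||k|^2/2}\le C'\min(|k|^4,\tau^{-2}).
$$

The last minimum is at most $\tau^{-2}\min(1,\tau|k|^2)$. Since $R_j$ converges in $C^2$, the part of (A5) with $|k|>k_0$ has a modulus whose upper limit is at most $CsA+\varepsilon(k_0)$, where $\varepsilon(k_0)\to0$ as $k_0\to\infty$. Writing $Q(\mu)=\iint(t-u)^2\min(t,u)\,d\mu(t)\,d\bar\mu(u)$, we conclude that

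$$
\sum_{0<|k|\le k_0}8|k|^4\bigl[Q(\hat V(k)\,dt)-Q(\mu_k)\bigr]\le CsA+\varepsilon(k_0). \tag{A6}
$$

**Positivity.** The remaining step is the quadratic obstruction that underlies [7–9]. The function $\int_0^1(t-u)^2\min(t,u)\,du$ is a polynomial of degree four on $[0,1]$. By (A4), the bracket in (A6) therefore equals $-Q(\nu_k)$.

Let $g(t)=\int(t-u)_+\,d\nu_k(u)$. Then $g''=\nu_k$, and $g$ vanishes outside $[0,1]$ by (A4). We have

$$
(t-u)^2\min(t,u)=\tfrac12(t-u)^2(t+u)-\tfrac12|t-u|^3.
$$

The polynomial part contributes nothing, and the fourth derivative of $|t|^3$ is $12\delta_0$. Hence $-Q(\nu_k)=6\int|g|^2$.

Between adjacent nodes, $g$ is a quadratic with leading coefficient $-\hat V(k)/2$. A monic quadratic has squared $L^2$ norm at least $l^5/180$ on an interval of length $l$. Since $\sum_j(t_j-t_{j-1})^5\ge s^{-4}$,

$$
-Q(\nu_k)\ge\frac{|\hat V(k)|^2}{120\,s^4}.
$$

Inserting this in (A6) and letting $k_0\to\infty$ proves the theorem. ∎

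## Appendix B. Forward factorizations of every order

**Theorem 2.** *For every $N\ge5$ and $d\ge1$ there is a multiple $s$ of four such that every smooth $V$ on $\mathbb T^d$ has a forward factorization with $t_j=j/s$ and the following properties.*

1. *The potentials at $t_j=0,\frac14,\frac12,\frac34,1$ are given by (3). The others satisfy $\|W_j\|_{C^r}=O(\tau^{1-r/2})$ for $r=0,1,2$.*
2. *For every smooth $\psi$, $\ \|S_\tau\psi-e^{-\tau H}\psi\|_\infty\le C\tau^{N+1}\|\psi\|_{C^{2N+4}}$.*
3. *For fixed $\beta=n\tau$ and every smooth function $a$, $\ \operatorname{Tr}(aS_\tau^n)=\operatorname{Tr}(ae^{-\beta H})+O(\tau^N)$.*

We first show that corrugations can produce any prescribed effect at second order while having none at first order. We then use them to cancel the error one power at a time.

### Pulses

In this appendix time is measured in bead spacings, and $y_j=y+B_j$. Let $E^v$ denote expectation when a drift $vt$ is added to $B_t$. Fix an integer $J\geq1$. For a function $Z$ of the path, let $[Z]$ be the Taylor polynomial of $E^vZ$ in $v$, of degree less than $J$.

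A *symbol* is a real trigonometric polynomial in $y$ whose coefficients are polynomials in $v$, taken modulo terms of degree $J$ and higher. Let $\mathcal P$ be the finite-dimensional space of symbols that do not depend on $y$.

For $\ell\in\mathbb Z^d$ put $z_\ell=e^{-|\ell|^2+i\ell\cdot v}$. Independence of increments gives, for $j\le j'$,

$$
[e^{i\ell\cdot y_j}]=e^{i\ell\cdot y}z_\ell^j,\qquad
[e^{i\ell\cdot y_j}e^{i\ell'\cdot y_{j'}}]=e^{i(\ell+\ell')\cdot y}\,(z_\ell e^{-2\ell\cdot\ell'})^j\,z_{\ell'}^{j'}. \tag{B1}
$$

The *train* with frequency $\ell\ne0$ and complex polynomial $c(z)=\sum c_jz^j$ is

$$
T=2\operatorname{Re}\sum_jc_je^{i\ell\cdot y_j},\qquad\text{for which}\quad[T]=2\operatorname{Re}\bigl(e^{i\ell\cdot y}c(z_\ell)\bigr).
$$

By Hermite interpolation we can prescribe finitely many derivatives of $c$ at finitely many distinct non-zero points. We can do so using only times $j$ later than any given time. In particular, $c(z_\ell)$ can be made equal to any complex polynomial in $\ell\cdot v$, modulo degree $J$.

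A *pulse for the symbol $\chi$* is a pair $(F,G)$, where $F$ is a finite sum of trains and $G$ is a finite sum of trains plus a real constant, such that

$$
[F]=0,\qquad[\tfrac12F^2+G]=\chi .
$$

If the times of a pulse $(F',G')$ all follow those of a sum of trains $F$, then (B1) and $[F']=0$ give

$$
[FF']=0. \tag{B2}
$$

**Lemma.** *Every symbol has a pulse that starts after any given time.*

*Proof.* Let $\mathcal C$ be the set of symbols with this property. By (B2) and scaling, $\mathcal C$ is a convex cone. Taking $F=0$ shows that it contains the space $\mathcal L$ spanned by the constants and the symbols $\operatorname{Re}(e^{i\ell\cdot y}\pi(\ell\cdot v))$, where $\ell\ne0$ and $\pi$ is a complex polynomial.

We next show that $\mathcal P\subset\mathcal C$. For a single train, (B1) shows that $[\frac12T^2]$ is the sum of an element of $\mathcal L$, with frequencies $\pm2\ell$, and the element

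$$
\sum_j|c_j|^2+2\operatorname{Re}\sum_{j<j'}\bar c_jc_{j'}z_\ell^{j'-j} \tag{B3}
$$

of $\mathcal P$. Neither (B3) nor the condition $[T]=0$ is affected by delaying the train. So (B3) lies in $\mathcal C$ whenever $[T]=0$.

For $\gamma\in\mathbb C$, take $c(z)=z^m(1+\gamma z)-r_m(z)$, where $r_m$ is the Taylor polynomial of the first term at $e^{-|\ell|^2}$, of degree less than $J$. Then $[T]=0$. As $m\to\infty$, both $r_m$ and the truncated Taylor series of $z_\ell^m$ tend to zero. Hence (B3) tends to $1+|\gamma|^2+2\operatorname{Re}(\gamma z_\ell)$.

The closure of $\mathcal C\cap\mathcal P$ therefore contains $\operatorname{Re}(\gamma e^{i\ell\cdot v})$ for all $\gamma\in\mathbb C$ and $\ell\in\mathbb Z^d$. These symbols span $\mathcal P$, because a linear functional that annihilates them defines a polynomial in $\ell$ vanishing on $\mathbb Z^d$. A dense convex subset of a finite-dimensional space is the whole space. Thus $\mathcal L+\mathcal P\subset\mathcal C$.

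Finally, fix $k\ne0$ and write $k=\ell+\ell'$ with $\ell\cdot\ell'\ne0$. Choose trains $T_1,T_2,T_3$ in successive time intervals, with frequencies $\ell,\ell',\ell$. Take their polynomials to satisfy, modulo degree $J$,

$$
c^{(3)}(z_\ell)=-c^{(1)}(z_\ell)=\pi(\ell\cdot v),
$$
$$
c^{(2)}(z_{\ell'})=c^{(2)}(z_{\ell'}e^{2\ell\cdot\ell'})=0,\qquad c^{(2)}(z_{\ell'}e^{-2\ell\cdot\ell'})=1.
$$

Then $F=T_1+T_2+T_3$ has $[F]=0$, and (B1) gives

$$
[T_1T_2]=0,\qquad[T_2T_3]=2\operatorname{Re}\bigl(e^{ik\cdot y}\pi(\ell\cdot v)\bigr).
$$

The rest of $[\frac12F^2]$ is $\frac12[(T_1+T_3)^2+T_2^2]$. It lies in $\mathcal L+\mathcal P$, so a later pulse cancels it. Hence $\operatorname{Re}(e^{ik\cdot y}\pi(\ell\cdot v))\in\mathcal C$.

A polynomial that vanishes at all $\ell\in\mathbb Z^d$ with $\ell\cdot(k-\ell)\ne0$ is zero. The powers $(\ell\cdot v)^r$ for these $\ell$ therefore span all polynomials in $v$, and the lemma follows. ∎

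### The starting scheme

Let $X^0$ be the exponent $X$ for the scheme (3). We claim that, for each fixed drift,

$$
E^v\bigl(e^{-X^0}-e^{-X^*}\bigr)=O(\tau^4). \tag{B4}
$$

For this calculation we use the time interval $[0,1]$, which only rescales $v$. Let $\mu$ be Boole's rule, which is exact up to degree five. Direct summation gives

$$
\iint\min(t,u)\,(d\mu\,d\mu-dt\,du)=\iint(t+u)\min(t,u)\,(d\mu\,d\mu-dt\,du)=\lambda:=\tfrac{13}{1620}.
$$

Put $V_t=V(x+\sqrt\tau B_t)$ and $\zeta=\nabla V\cdot(\nabla^2V)v$. Up to $O(\tau^3)$, the mean $E^vV_t$ is a polynomial in $t$ of degree at most five. Hence

$$
E^vX^0-E^vX^*=\lambda\tau^3\bigl(|\nabla V|^2+\sqrt\tau\,\zeta\bigr)+O(\tau^4).
$$

Odd Gaussian moments vanish, so

$$
\operatorname{Cov}^v(V_t,V_u)=2\tau\min(t,u)\bigl(|\nabla V|^2+\sqrt\tau\,(t+u)\zeta\bigr)+O(\tau^2).
$$

Thus half the difference of the variances of $X^0$ and $X^*$ equals the difference of their means, up to $O(\tau^4)$. Both fluctuate by $O(\tau^{3/2})$, so the rest of the cumulant expansion is $O(\tau^{9/2})$. This proves (B4).

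### Cancelling the error

Set $L=2N+4$. We choose all the pulses first, without reference to $V$.

For $m=8,\dots,L-1$ in turn, let $\mathcal S_m$ be the space of symbols of degree less than $L$ whose frequencies are sums of at most $L$ frequencies, of either sign, from the pulses of earlier stages. The empty sum is allowed. Choose a basis $\chi_\alpha$ of this finite-dimensional space. Using the lemma with $J=2L$, choose pulses $(F_{\alpha\pm},G_{\alpha\pm})$ for $\pm\chi_\alpha$, each later than all previous ones. When all stages are complete, take a multiple $s$ of four such that every pulse lies in $0<j<s/4$.

Put $\eta=\sqrt{\tau/s}$ and $K=\lceil1/\eta\rceil=1/\eta+\vartheta$. Bead $j$ is at $x+\eta B_j$. A trigonometric polynomial in $K$ times this position has argument $y+(1+\vartheta\eta)B_j$, where $y=Kx$. We treat $x$, $y$ and $\vartheta\in[0,1]$ as independent variables, and all estimates are uniform in them.

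From now on $[\,\cdot\,]$ is truncated at degree $L$. By the Cameron–Martin formula, the coefficients of $[Z]$ are the expectations of $Z$ times Hermite polynomials in $B_s$. These Hermite polynomials span all polynomials of degree less than $L$.

Suppose that the exponent $X$ built before stage $m$ satisfies

$$
[e^{-X}-e^{-X^*}]=O(\eta^m). \tag{B5}
$$

For $m=8$ this holds with $X=X^0$, since (B4) shows that the coefficients of $\eta^0,\dots,\eta^7$ vanish for every $v$.

Call a function of $x$ an *amplitude* if it is a real polynomial in $\eta^{1/2}$, $\vartheta$, $V$ and the derivatives of $V$. The terms added at each stage will be pulses modulated by amplitudes, each carrying a factor of at least $\eta^4$. Taylor expansion of (B5) in powers of $\eta^{1/2}$ therefore gives

$$
[e^{-X}-e^{-X^*}]=\eta^m\sum_\alpha A_\alpha(x)\chi_\alpha+O(\eta^{m+1})
$$

with amplitudes $A_\alpha$. Let $\rho_{\alpha\pm}=(1\mp A_\alpha)/2$, so that $\rho_{\alpha+}^2-\rho_{\alpha-}^2=-A_\alpha$.

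Write each pulse of stage $m$ as $F=\sum_jF_j(y_j)$ and $G=\sum_jG_j(y_j)$, and let $\rho$ be the corresponding $\rho_{\alpha\pm}$. Summing over these pulses and their times, define

$$
\tilde F=\sum\rho(x+\eta B_j)\,F_j\bigl(y+(1+\vartheta\eta)B_j\bigr),\qquad
\tilde G=\sum\rho(x+\eta B_j)^2\,G_j\bigl(y+(1+\vartheta\eta)B_j\bigr).
$$

The new exponent is $X'=X-\eta^{m/2}\tilde F-\eta^m\tilde G$. It satisfies

$$
e^{-X'}-e^{-X}=\eta^{m/2}e^{-X}\tilde F+\eta^m\bigl(\tfrac12\tilde F^2+\tilde G\bigr)+O(\eta^{m+1}). \tag{B6}
$$

In the second term we may set the displacements $\eta B_j$ to zero, at a cost $O(\eta^{m+1})$. By (B2), its symbol is then $-\eta^m\sum_\alpha A_\alpha\chi_\alpha$, which cancels the leading error.

It remains to show that the first term of (B6) is negligible. We claim that $[e^{-X}\tilde F]=O(\eta^L)$. Consider one Fourier component $\sum_jc_je^{i\ell\cdot y_j}$ of one of the new $F$'s. Since $[F]=0$ with $J=2L$,

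$$
\sum_jc_j\,j^re^{-j|\ell|^2}=0\qquad(0\le r<2L). \tag{B7}
$$

Let $j_0$ be the last time used by earlier stages, or zero if there are none. The factor $e^{X^0-X}$ is bounded and depends only on the path up to $j_0$. We condition on that part of the path.

Expand $\rho(x+\eta B_j)e^{i\vartheta\eta\ell\cdot B_j}e^{-X^0}$ in the displacements, with remainder $O(\eta^L)$, and multiply by a Hermite polynomial of degree less than $L$. The result is a polynomial $\Pi(B_j,B_{s/4},B_{s/2},B_{3s/4},B_s)$ of degree less than $2L$, whose coefficients do not depend on $j$.

In the conditional expectation of $e^{i\ell\cdot(B_j-B_{j_0})}\Pi$, the exponential produces a factor $e^{-(j-j_0)|\ell|^2}$ and shifts every argument of $\Pi$ by $2i(j-j_0)\ell$. Because $j<s/4$, the conditional covariances of the arguments are also affine in $j$. By Wick's formula, the conditional expectation is $e^{-j|\ell|^2}$ times a polynomial in $j$ of degree less than $2L$. Its sum against $c_j$ vanishes by (B7), which proves the claim.

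Thus (B5) holds for $X'$ with $m+1$ in place of $m$. After the last stage it holds with $m=L$. Setting $y=Kx$ and expanding $\psi(x+\eta B_s)$ by Taylor's theorem gives

$$
\|S_\tau\psi-e^{-\tau H}\psi\|_\infty\le C\tau^{N+2}\|\psi\|_{C^L}. \tag{B8}
$$

This proves part 2, with one power of $\tau$ to spare. Each added potential has the form

$$
\tau W_j(x)=-\eta^{m/2}\rho(x)F_j(Kx)-\eta^m\rho(x)^2G_j(Kx),\qquad m\ge8, \tag{B9}
$$

where $F_j$ has mean zero. Unused beads have $W_j=0$. Since $K=O(1/\eta)$, part 1 follows.

### Thermal averages

Write $S=S_\tau$. Let $\Pi_<$ project on the eigenfunctions of $H$ with eigenvalue at most $\ln^2\tau$, and let $\Pi_>=1-\Pi_<$. By Weyl's bound and elliptic regularity, the number of these eigenfunctions and their $C^L$ norms are bounded by a power of $|\ln\tau|$.

On $L^2$ we have $\|S\|\le e^{C\tau}$. The Feynman–Kac formula shows that $e^{-tH}$ is bounded on $C^L$, uniformly for $t\le\beta$. Telescoping (B8) therefore gives $\|(S^n-e^{-\beta H})\psi\|_2\le C\tau^{N+1}\|\psi\|_{C^L}$, and hence

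$$
\operatorname{Tr}\bigl(\Pi_<(S^n-e^{-\beta H})a\bigr)=O(\tau^N).
$$

For the remaining part put $U=\Pi_>S\Pi_>$. Then

$$
\Pi_>S^n=U^n+\sum_{b=0}^{n-1}U^b\,\Pi_>(S-e^{-\tau H})\Pi_<\,S^{n-1-b}.
$$

By (B8), the sum has trace norm $O(\tau^N)$. Both $S$ and $e^{-\tau H}$ are within $O(\tau)$ of $e^{\tau\Delta}$ in operator norm, so $\|U\|\le e^{-\frac12\tau\ln^2\tau}$ for small $\tau$. The trace norm of $U$ is $O(\tau^{-d/2})$. Thus the trace norm of $U^n$ is smaller than any power of $\tau$, as is that of $\Pi_>e^{-\beta H}$. This proves part 3. ∎

## Appendix C. The variance of the difference Hamiltonian

**Theorem 3.** *Fix $\beta>0$ and a smooth non-constant $V$. Consider $f$ independent copies of the ring of Section 3(a), with a forward factorization $W$ and a regular reference $R$. Then $\ln\mathcal I\asymp\sigma^2(h)$, and the following hold for all $P\ge P_0$.*

1. *If $W$ has order at least three and $R$ is quasi-Trotter, then $\sigma^2(h)\ge cfP^{-4}$.*
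2. *If $W$ has order at least five, then $\sigma^2(h)\ge cfP^{-3}$.*
3. *With the quasi-Trotter references obtained by letting $\tau\to0$ in their potentials, SC has $\sigma^2(h)\le CfP^{-4}$ and the factorizations of Theorem 2 have $\sigma^2(h)\le CfP^{-3}$.*

*The positive constants, including $P_0$, are independent of $f$ and $P$.*

Both $\ln\mathcal I$ and $\sigma^2(h)$ are additive over copies, so we take $f=1$. Then $h$ is bounded uniformly in $P$. It follows that $\sigma^2(e^{-h})\asymp\sigma^2(h)$, and hence that $\ln\mathcal I\asymp\sigma^2(h)$.

The density of the reference ensemble relative to the free ring is bounded above and below, uniformly in $P$. Since $\sigma^2(h)=\min_c\langle(h-c)^2\rangle$, we may compute variances in the free ring. This ensemble is translation invariant, and its lift to $\mathbb R^d$ is a mixture of Brownian bridges over winding numbers. Its correlation function

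$$
C_k(t)=\langle e^{ik\cdot(q_t-q_0)}\rangle=\frac{\sum_\ell e^{-t|\ell+k|^2-(\beta-t)|\ell|^2}}{\sum_\ell e^{-\beta|\ell|^2}}
$$

is smooth and positive on $[0,\beta]$. Conditioning on the winding number gives $C_k(t)\le e^{-|k|^2t(1-t/\beta)}$.

**Proof of part 2.** We may assume $s\ge2$, by inserting a node with zero potential. Let $D=W-R$ and fix $0\le j<s$. Consider the $n$ beads in position $j$ of their blocks. Condition on all other beads, and on the lifted displacement between the two neighbours of each chosen bead.

The chosen beads are then independent Gaussians, taken modulo $2\pi$, with covariance $2\gamma_j\tau I$. Here $\gamma_j>0$ depends only on the nodes. Each centre is uniformly distributed, by translation invariance. The variance is at least the mean conditional variance, so

$$
\sigma^2(h)\ge n\tau^2\sum_k\bigl(1-e^{-2\gamma_j\tau|k|^2}\bigr)|\hat D_j(k)|^2 .
$$

For $j=0$ we have used $D_0=D_s$. Averaging over $j$ gives

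$$
\sigma^2(h)\ge c\,\tau\,\mathcal E(D). \tag{C1}
$$

Part 2 now follows from Theorem 1.

**Proof of part 1.** Suppose that $\sigma^2(h)=o(\tau^4)$ along a sequence. Then (C1) gives $\mathcal E(D)=o(\tau^3)$. So (A1)–(A3) apply, and $\hat D_j(k)=o(\tau)$ for each $k\neq0$.

For such $k$, the variable $e^{-ik\cdot q_0}$ has mean zero. The Cauchy–Schwarz inequality gives

$$
o(\tau^2)=\langle he^{-ik\cdot q_0}\rangle=\sum_j\hat D_j(k)\Bigl(\int_0^\beta C_k(t)\,dt+O(\tau)\Bigr).
$$

Hence $\sum_j\hat D_j(k)=o(\tau^2)$, and the contribution of $D$ to (A3) is $o(\tau^3)$.

Put $\mu=\sum_j\omega_j\delta_{t_j}$, $\nu=\mu-dt$ and $\lambda=\iint\min(t,u)(d\mu\,d\mu-dt\,du)$. Order three, together with (A1)–(A3), gives

$$
-\tau\hat V(k)\int e^{-\tau t(|k|^2+2p\,\mathbf e\cdot k)}\,d\nu(t)+\lambda\tau^3\,\widehat{|\nabla V|^2}(k)=o(\tau^3) \tag{C2}
$$

for all $k\ne0$ and $p=-1,0,1$.

First choose $k$ and $\mathbf e$ with $\hat V(k)\,\mathbf e\cdot k\ne0$. Differences of orders $0,1,2$ in $p$ show that $\nu$ annihilates polynomials of degree at most two. It follows that

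$$
\lambda=\iint\min(t,u)\,d\nu\,d\nu=\int_0^1\nu\bigl((t,1]\bigr)^2dt>0,
$$

and that the first term of (C2) is $O(\tau^4)$ for every $k$. Thus all non-zero Fourier modes of $|\nabla V|^2$ vanish, and this function is constant. It is zero at a maximum of $V$, so $V$ is constant, a contradiction.

**Proof of part 3.** For SC, (2) and (4) give $|h|=O(\tau^2)$.

For the corrugated scheme, the force correction in (3) and the terms $G_j$ in (B9) likewise contribute $O(\tau^2)$ to $h$. What remains is a sum over beads of functions $\phi(x)=u(x)F_j(Kx)$, with $\|u\|_{C^1}=O(\tau^2)$. Since $F_j$ has mean zero, Parseval's identity gives

$$
\sum_k|\hat\phi(k)|^2=O(\tau^4),\qquad\sum_{|k|<K/2}|\hat\phi(k)|^2\le CK^{-2}\|\nabla u\|_2^2=O(\tau^5).
$$

Take two beads $r\le P/2$ steps apart on the ring, so that their time separation is $t=r\eta^2\le\beta/2$. For $|k|\ge K/2$ we have $C_k(t)\le e^{-r/8}$. Therefore

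$$
|\langle\phi(q_t)\phi'(q_0)\rangle|=\Bigl|\sum_k\hat\phi(k)\overline{\hat\phi'(k)}\,C_k(t)\Bigr|\le C\bigl(\tau^4e^{-r/8}+\tau^5\bigr).
$$

Summing over all pairs gives $\sigma^2(h)\le C(P\tau^4+P^2\tau^5)=O(P^{-3})$. ∎
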